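\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sv}{\mathsf{v}}
\newcommand{\e}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Er}{Err}
\DeclareMathOperator{\sign}{sign}

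\begin{document}

\title{Distribution-Free Model Selection Method for Nonparametric Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of the varying coefficient of a first order
autoregression under the robust quadratic risk, and we ask how large the family
of noise distributions in this risk can be. The known sharp results require
bounds on all moments of the noise. We show that, if the process starts at zero,
one adaptive estimator satisfies a sharp oracle inequality and attains the
Gaussian Pinsker constant uniformly over \emph{all} continuous distributions,
with no condition on moments, location, scale or symmetry. For other initial
values the same holds outside an explicit family of almost degenerate
distributions, in particular over all densities with mean zero and variance one.
Some exception is then unavoidable: without it, the zero estimator is minimax
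for every number of observations.
\end{abstract}

\section{Introduction}

The nonparametric autoregressive model is given by
\begin{equation}\label{model}
y_k=S(x_k)\,y_{k-1}+\xi_k\,,\qquad x_k=k/n\,,\qquad 1\le k\le n\,,
\end{equation}
where $S$ is an unknown function on $[0,1]$, the initial value $y_0$ is a known
constant, and the unobserved variables $\xi_k$ are i.i.d. with an unknown
distribution $p$. An estimator $\wh S_n$ is assessed by the quadratic risk
\[
\cR_p(\wh S_n,S)=\E_{p,S}\|\wh S_n-S\|^2\,,\qquad \|S\|^2=\int_0^1S^2(x)\,dx\,,
\]
and by the robust risk, which is the supremum of $\cR_p$ over a family of
distributions $p$.

Minimax rates for such models were obtained under moment conditions in
\cite{MPR,GRS}, and sequential pointwise estimators were studied in \cite{AP}.
Arkoun, Brua and Pergamenshchikov \cite{ABP1} used these estimators to prove a
sharp oracle inequality for the robust risk. In \cite{ABP2} they found the
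corresponding Pinsker constant: it is the constant of the white noise model
\cite{Pinsker} with the intensity
\[
\gamma(S)=\int_0^1\bigl(1-S^2(x)\bigr)\,dx\,.
\]
In \cite{ABP1} the family consists of the densities for which
\begin{equation}\label{oldfamily}
\E\xi_1=0\,,\qquad \E\xi_1^2=1\,,\qquad
\E\xi_1^{2j}\le\varsigma^j(2j-1)!!\quad\mbox{for all } j\ge1\,,
\end{equation}
where $\varsigma=n^{o(1)}$. Essentially the same family is used in \cite{ABP2}.

How large can this family be made before the minimax risk changes? In a
regression model the noise must be restricted, since it hides the signal. In the
model \eqref{model} the noise is also the source of the signal, and it is not
clear that any restriction is needed.

Several known facts suggest that the Gaussian distribution is the hardest one.
For a constant coefficient, heavy tails speed up the convergence of the sample
correlations \cite{DR86}, and rank methods satisfy a Chernoff--Savage inequality
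\cite{Hallin}. For varying coefficients, a local estimator is shown in
\cite{AFH} to be asymptotically normal when the noise has regularly varying
tails, median zero and a smooth density. These results concern one fixed regular
distribution. The robust risk also involves distributions that change with $n$.
For these a few shocks may dominate the whole path, and there may be no law of
large numbers and no stationary approximation. We know of no sharp risk bound
for \eqref{model} that is uniform without moment conditions.

The goal of this paper is to show that the answer depends on the initial value.
If $y_0=0$, the family may contain all continuous distributions on $\bbr$. We
construct an estimator $\wh S_*$ such that
\begin{equation}\label{goal}
\sup_{p}\,\cR_p(\wh S_*,S)\le(1+C\delta)\min_{\lambda\in\Lambda}\cR_n^0(\lambda,S)
+C\,\frac{\nu+\ln^{22}n}{\delta n}\,,
\end{equation}
where $\Lambda$ is any set of $\nu$ weight vectors, and $\cR^0_n(\lambda,S)$ is
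the risk of the weighted least squares estimator in the Gaussian regression with
the intensity $\gamma(S)$. As a consequence, the Pinsker constant is unchanged
and is attained adaptively. If $y_0\ne0$, the same is true after removing the
distributions which are almost a point mass at a point comparable with $y_0$ or
at zero. In particular, for every fixed $y_0$ one can take $\varsigma=\infty$ in
\eqref{oldfamily}. If $y_0\neq0$ and nothing is removed, the observations are
useless in the minimax sense.

As in \cite{ABP1}, we cut the sample into $d\approx\sqrt n$ blocks and pass, on
some set $\Gamma$, to a regression model
\begin{equation}\label{regr}
Y_l=S(z_l)+\zeta_l\,,\qquad \zeta_l=\eta_l+\varpi_l\,,\qquad 1\le l\le d\,,
\end{equation}
with martingale differences $\eta_l$ and small remainders $\varpi_l$. There are
two differences. First, we condition on the unordered values of the noise in a
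block, so that the only randomness left is a permutation. This idea goes back to
the distribution-free moment formulas for the sample correlations of white noise
\cite{Moran,DuRo}, which correspond to $S\equiv0$. We extend it to a varying
coefficient, an arbitrary initial state and an arbitrary location. Second, the
set $\Gamma^c$ need not have small probability. On this set the noise is nearly
constant, and we recover $S$ at an almost parametric rate by a separate
sequential procedure.

Section \ref{sec:cond} contains the conditions. The regression model is
constructed in Section \ref{sec:pass} and the selection procedure in Section
\ref{sec:ms}. The main results are stated in Section \ref{sec:main}. Section
\ref{sec:prop} gives two properties of the regression model, Section
\ref{sec:proofs} gives the proofs, and auxiliary results are collected in
Appendix \ref{sec:app}.

\section{Main conditions}\label{sec:cond}

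We keep the stability set of \cite{AP,ABP1}: for fixed $0<\e<1$ and $L>0$,
\[
\Theta_{\e,L}=\bigl\{S\in C^1[0,1]:\ |S|_*\le1-\e\,,\ |\dot S|_*\le L\bigr\}\,,
\]
where $|\cdot|_*$ is the uniform norm. The procedure will not use $\e$ or $L$.
With $[x]$ the integer part of $x$, put
\[
h=n^{-1/2}\qquad\mbox{and}\qquad q=[\ln^2n]\,.
\]
We say that a distribution $p$ is \emph{frozen at} $\mu\in\bbr$ if
\begin{equation}\label{frozen}
p\bigl(\{x:\ |x-\mu|>q^2h|\mu|\}\bigr)\le qh\,.
\end{equation}
Let $\cQ_n(y_0)$ be the family of all probability distributions on $\bbr$,
except those frozen at $0$ and those frozen at some $\mu\ne0$ with
$q^{-2}\le y_0/\mu\le q^2$. Our robust risk is
\[
\cR^*(\wh S_n,S)=\sup_{p\in\cQ_n(y_0)}\cR_p(\wh S_n,S)\,.
\]

\begin{proposition}\label{pr:family}
For all sufficiently large $n$ the family $\cQ_n(y_0)$ contains
\begin{enumerate}
\item[(i)] if $y_0=0$, all distributions with $p(\{0\})\le1/2$;
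\item[(ii)] for every fixed $y_0$, all distributions with mean zero, variance
one and $p(\{0\})\le1/2$;
\item[(iii)] for all $y_0$ simultaneously, all distributions giving mass greater
than $qh$ to each of the half-lines $(-\infty,0)$ and $(0,\infty)$.
\end{enumerate}
\end{proposition}

Unless stated otherwise, the letter $C$ and the constants in $O(\cdot)$ depend
only on $\e$ and $L$, and $n$ is larger than some $n_0(\e,L)$. Note that
$(1-\e)^q$ decreases faster than any power of $n$. We write $s_k=S(x_k)$, and
$\Pi_I$ denotes the projection on an interval $I$. A fraction with zero
denominator is set equal to zero.

\section{Passage to a regression model}\label{sec:pass}

Set
\[
d=2[\sqrt n/2]+1\,,\qquad z_l=l/d\,,\qquad k_l=[nz_l]\,,\qquad
\gamma_l=1-S^2(z_l)\,.
\]
The $l$th block consists of the observations $y_k$ with $k_{l-1}\le k\le k_l$.
It is driven by the variables $\xi_k$ with $k_{l-1}<k\le k_l$.

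A noise located near $\mu$ produces the trend $\mu/(1-s_k)$, which may be much
larger than the fluctuations. We remove it by two filters,
\begin{equation}\label{filters}
(Uy)_k=y_k-\frac1q\sum_{t=1}^{q}y_{k+t}\,,\qquad
(Wy)_k=y_k-\frac1q\sum_{t=2q+1}^{3q}y_{k+t}\,,
\end{equation}
and define the instrumental variable estimator
\begin{equation}\label{iv}
S_l^*=\frac{\sum_{k=k_{l-1}}^{k_l-3q}(Wy)_k(Uy)_{k+1}}
{\sum_{k=k_{l-1}}^{k_l-3q}(Wy)_k(Uy)_{k}}\,.
\end{equation}
Subtracting a mean of future values is a device from dynamic panel models
\cite{AB}. The gap between the two windows in \eqref{filters} prevents a bias of
order $1/q$. For $l\le3$ put $Y_l=\Pi_{[-1,1]}S_l^*$. For $l\ge4$ put
\[
\wt S_l=\med(S^*_{l-1},S^*_{l-2},S^*_{l-3})\,,\qquad
Y_l=\Pi_{[-1,1]}\,\Pi_{[\wt S_l-2q^{-2},\,\wt S_l+2q^{-2}]}\,S_l^*\,.
\]
We call the $l$th block \emph{quiet} if
\[
|y_k-y_{k_{l-1}}|\le qh\,|y_{k_{l-1}}|\qquad\mbox{for all } k_{l-1}\le k\le k_l\,,
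\]
and we denote by $\Gamma$ the event that no block is quiet. Let $\cG_l$ be the
$\sigma$-field generated by $\xi_1,\dots,\xi_{k_{l-1}}$ and by the order
statistics of $(\xi_k)_{k_{l-1}<k\le k_l}$, and let
$\cG_{d+1}=\sigma\{\xi_1,\dots,\xi_n\}$. These $\sigma$-fields increase.

\begin{proposition}\label{pr:regr}
For every distribution $p$, every $y_0$ and every $S\in\Theta_{\e,L}$, the
representation \eqref{regr} holds with bounded $\cG_{l+1}$-measurable variables
$\eta_l$ such that $\eta_1=0$ and
\begin{equation}\label{regrprop}
\E(\eta_l|\cG_l)=0\,,\qquad
\E(\eta_l^2|\cG_l)\le(1+Cq^{-1/2})\gamma_lh\,,\qquad
\E\,\one_\Gamma\,\frac1d\sum_{l=1}^d\varpi_l^2\le\frac{Cq^8}{n}\,.
\end{equation}
\end{proposition}

The quantity $\gamma_lh$ is the asymptotic variance of the efficient estimator
from one block with Gaussian noise. So no distribution makes the regression
noisier than the Gaussian one does.

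On the set $\Gamma^c$ we estimate the point $\mu$ at which the noise is frozen,
and then solve the equation \eqref{model} for $S$. Let $y^*$ be the first
observation of the first quiet block. If $y^*=0$, put $\check S=0$. Otherwise
set $M=\sign(y^*)\,2^{[\log_2|y^*|]}$ and proceed in three steps.

\medskip
\noindent\emph{Step 1: the approach to equilibrium.} Let
\[
\tau=\tau(M)=\min\{k\ge0:\ 1/q\le y_k/M\le q\}\,,\qquad \bar y=y_{\tau+q}\,.
\]
The time $\tau$ is not later than the start of the quiet block, so
$\tau+q\le n$. Put
\[
\rho_j=\frac{y_{j+1}-\bar y}{y_j-\bar y}\,,\qquad
\wt\mu=\bar y\,\Bigl(1-\med_{1\le i\le5}\rho_{\max(\tau-i,0)}\Bigr)\,.
\]
If $y_0=0$, then typically $\tau=1$ and $\wt\mu=y_1$.

\medskip
\noindent\emph{Step 2: a check by later shocks.} A time $k\ge4$ is \emph{calm}
if $|y_{k-i}-y_k|\le q^3h|y_k|$ for $1\le i\le4$. A time $k\le n-1$ is a
\emph{jump} if $k-1$ is calm and $|y_k-y_{k-1}|\ge\sqrt h\,|y_{k-1}|$. If there
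are at least three jumps, let $\check\mu$ be the median, over the first three of
them, of
\begin{equation}\label{jumpest}
y_{k-1}\Bigl(1-\frac{y_{k+1}-y_{k-1}}{y_k-y_{k-1}}\Bigr)\,.
\end{equation}
We select $\check\mu$ if it is defined and
$|\wt\mu-\check\mu|>q^4\sqrt h\,|M|$, and we select $\wt\mu$ otherwise. Let
$\wh\mu$ be the projection of the selected value on $[-6|M|,6|M|]$.

\medskip
\noindent\emph{Step 3: solving for $S$.} Put $X_k=(y_k-\wh\mu)/y_{k-1}$ if
$|y_{k-1}|\ge|y_k|$, and $X_k=(y_{k+1}-\wh\mu)/y_k$ otherwise. Define
\[
\check S(x)=\Pi_{[-1,1]}\med(X_k,X_{k+2},X_{k+4})\qquad
\mbox{for } x_{k-1}<x\le x_k\,,\quad 1\le k\le n-5\,,
\]
and $\check S(x)=0$ elsewhere. Medians of ratios of successive observations were
proposed by Hurwicz, see \cite{Ziel}.

\begin{proposition}\label{pr:aux}
For every $y_0$, every $p\in\cQ_n(y_0)$ and every $S\in\Theta_{\e,L}$,
\[
\E\,\one_{\Gamma^c}\|\check S-S\|^2\le Cq^{11}/n\,.
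\]
\end{proposition}

\begin{remark}
The procedure of \cite{ABP1} cannot be used when $\varsigma=\infty$. Take
$p=(1-n^{-2})\cN(0,n^{-2})+n^{-2}\cN(0,\sigma^2)$, with $\sigma$ such that the
variance is one. With probability tending to one,
$\sum_ky_k^2\le C(1+y_0^2)$. The stopping thresholds of \cite{ABP1} are at least
of order $\sqrt n$, so they are not reached, and the estimator equals zero.
\end{remark}

\section{Model selection}\label{sec:ms}

Let $(f,g)_d=d^{-1}\sum_{l=1}^df(z_l)\overline{g(z_l)}$, with the norm
$\|\cdot\|_d$. We identify vectors with functions on the grid. The functions
$\phi_j(x)=e^{2\pi\mathrm{i}jx}$, $|j|<d/2$, form an orthonormal basis, and we
put $\theta_{j,d}=(S,\phi_j)_d$. Let $\Lambda$ be a set of $\nu$ weight vectors
$\lambda=(\lambda(j))_{|j|<d/2}$ with $\lambda(j)=\lambda(-j)\in[0,1]$. Write
\[
\Phi_\lambda f=\sum_j\lambda(j)(f,\phi_j)_d\,\phi_j\,,\qquad
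a_\lambda=\frac1d\sum_j\lambda(j)\,,\qquad |\lambda|^2=\sum_j\lambda^2(j)\,.
\]
The matrix $\Phi_\lambda$ is real and symmetric, its norm is at most one, and
all its diagonal entries equal $a_\lambda$.

For the variances in \eqref{regr} only an upper bound is available. We therefore
estimate the noise level from differences, as in Rice \cite{Rice}, and add a
small penalty as in \cite{GP,ABP1}. The cost function is
\[
J(\lambda)=\|\Phi_\lambda Y-Y\|_d^2+2a_\lambda\sv(Y)+\delta\,\frac{|\lambda|^2}{n}\,,
\qquad \sv(Y)=\frac1{2d}\sum_{l=2}^d(Y_l-Y_{l-1})^2\,.
\]
Let $\wh\lambda$ minimize $J$ over $\Lambda$. The final estimator is
\begin{equation}\label{proc}
\wh S_*(x)=\one_\Gamma\sum_{l=1}^d(\Phi_{\wh\lambda}Y)_l\,\one_{\{z_{l-1}<x\le z_l\}}
+\one_{\Gamma^c}\,\check S(x)\,.
\end{equation}
We compare its risk with
\[
\cR_n^0(\lambda,S)=\sum_{|j|<d/2}(1-\lambda(j))^2|\theta_{j,d}|^2
+\gamma(S)\,\frac{|\lambda|^2}{n}\,.
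\]
This is the risk of the filter $\Phi_\lambda$, in the norm $\|\cdot\|_d$, when
the noise in \eqref{regr} is i.i.d. $\cN(0,\gamma(S)d/n)$.

\section{Main results}\label{sec:main}

We begin with the oracle inequality.

\begin{theorem}\label{th:oracle}
There exist $C$ and $n_0$, depending only on $\e$ and $L$, such that for all
$n\ge n_0$, $y_0\in\bbr$, $S\in\Theta_{\e,L}$, all sets $\Lambda$ and all
$1/\ln n\le\delta\le1/2$, the procedure \eqref{proc} satisfies
\[
\cR^*(\wh S_*,S)\le(1+C\delta)\min_{\lambda\in\Lambda}\cR_n^0(\lambda,S)
+C\,\frac{\nu+\ln^{22}n}{\delta n}\,.
\]
\end{theorem}

For an integer $\beta\ge1$ and $r>0$ consider the Sobolev class
\[
\mathcal W_{\beta,r}=\Bigl\{S\in\Theta_{\e,L}:\
\sum_{j\in\mathbb Z}|2\pi j|^{2\beta}|\theta_j|^2\le r\Bigr\}\,,\qquad
\theta_j=\int_0^1S(x)\overline{\phi_j(x)}\,dx\,.
\]
The normalization and the Pinsker constant are
\[
\upsilon_n(S)=\Bigl(\frac{n}{\gamma(S)}\Bigr)^{\frac{2\beta}{2\beta+1}},\qquad
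\ell_\beta(r)=\bigl((2\beta+1)r\bigr)^{\frac1{2\beta+1}}
\Bigl(\frac{\beta}{\pi(\beta+1)}\Bigr)^{\frac{2\beta}{2\beta+1}}.
\]
We take $\delta=1/\ln n$ and let $\Lambda$ consist of the Pinsker weights
\begin{equation}\label{weights}
\lambda(j)=\max\bigl(1-|j/\omega|^{b},0\bigr)\,,\qquad
b\in\{1,\dots,[\ln n]\}\,,\quad \omega\in\{e^{i/\ln n}:\ 0\le i\le q\}\,.
\end{equation}
This choice does not depend on $\beta$ or $r$.

\begin{theorem}\label{th:upper}
With this choice, for every $\beta\ge1$ and $r>0$,
\[
\limsup_{n\to\infty}\ \sup_{y_0\in\bbr}\ \sup_{S\in\mathcal W_{\beta,r}}
\upsilon_n(S)\,\cR^*(\wh S_*,S)\le\ell_\beta(r)\,.
\]
\end{theorem}

For $\beta\ge2$ the matching lower bound holds already for the standard Gaussian
distribution $p_0$ (see \cite{ABP2} and Lemma \ref{le:lower}). Together with
Proposition \ref{pr:family} this gives the efficiency.

\begin{corollary}\label{co:eff}
Let $\beta\ge2$, let $y_0$ be fixed, and let $\cP_n$ be any families with
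$p_0\in\cP_n\subset\cQ_n(y_0)$ for large $n$. Then
\[
\lim_{n\to\infty}\ \inf_{\wh S_n}\ \sup_{S\in\mathcal W_{\beta,r}}\
\sup_{p\in\cP_n}\upsilon_n(S)\,\cR_p(\wh S_n,S)=\ell_\beta(r)\,,
\]
and $\wh S_*$ attains this limit. For $\cP_n$ one can take all densities with
mean zero and variance one. If $y_0=0$, one can take all continuous
distributions.
\end{corollary}

The last assertion fails for every other initial value.

\begin{theorem}\label{th:imposs}
Let $y_0\ne0$, and let $\cP$ be any family containing all distributions
$\cN(\mu,\sigma^2)$ with $\mu\in\bbr$, $\sigma>0$. Then for all $n\ge1$,
$\beta\ge1$ and $r>0$,
\[
\inf_{\wh S_n}\ \sup_{S\in\mathcal W_{\beta,r}}\ \sup_{p\in\cP}
\cR_p(\wh S_n,S)=(1-\e)^2\,,
\]
which is the maximal risk of the estimator $\wh S_n=0$.
\end{theorem}

\begin{remark}
We have not optimized $n_0$ or the power of the logarithm, and we do not claim
that the family excluded from $\cQ_n(y_0)$ is the smallest possible. The
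efficiency in Corollary \ref{co:eff} concerns the worst distribution. For a
particular non-Gaussian distribution a smaller risk may be attainable.
\end{remark}

\section{Properties of the regression model}\label{sec:prop}

We first study the estimator \eqref{iv} on one block. Write $\E_l$ and $\P_l$
for the conditional expectation and probability given $\cG_l$.

\begin{proposition}\label{pr:block}
For every $l$ there are an event $G_l\in\cG_l$ with $\Gamma\subset G_l$, random
variables $\sA$, $\sB$ and a $\cG_l$-measurable variable $\alpha$ with the
following properties on $G_l$. If $\sA\ne0$, then $S_l^*-S(z_l)=\sB/\sA$.
Moreover, $\alpha=1/\gamma_l+O(1/q)$ and
\begin{equation}\label{blockmom}
|\E_l\sB|\le Cq^2h\,,\qquad
\E_l\sB^2\le(1+Cq^{-1/2})\frac{h}{\gamma_l}\,,\qquad
\E_l(\sA-\alpha)^2\le Cqh\,.
\end{equation}
\end{proposition}

\begin{proof}
Shift the indices so that the block is $y_0,\dots,y_m$. Here $1/m=h(1+O(h))$.
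Write $s=S(z_l)$, so that $|s_j-s|\le Ch$ for $0\le j\le m$. Put
\[
\bar\xi=\frac1m\sum_{j=1}^m\xi_j\,,\quad g_j=\frac{\bar\xi}{1-s_j}\,,\quad
e_0=y_0-g_0\,,\quad e_j=\xi_j-\bar\xi\ \ (j\ge1)\,,\quad N^2=\sum_{j=0}^me_j^2\,.
\]
The variables $\bar\xi$, $e_0$ and $N$ are $\cG_l$-measurable. Given $\cG_l$,
the vector $(e_1,\dots,e_m)$ is a uniformly random arrangement of $m$ fixed
numbers with sum zero.

\smallskip
\emph{Decomposition of the path.} Let $f_0=g_0$ and $f_j=s_jf_{j-1}+\bar\xi$.
Since $f_j-g_j=s_j(f_{j-1}-g_j)$ and $|g_j-g_{j-1}|\le C|\bar\xi|/n$, we have
$|f_j-g_j|\le C|\bar\xi|/n$. Hence
\begin{equation}\label{trend}
|f_j-f_{j-1}|\le C|\bar\xi|/n\,.
\end{equation}
Let $v=Te$, where $T_{ji}=s^{j-i}\one_{\{i\le j\}}$, and let $w=y-f-v$. Then
$w_0=0$ and $w_j=s_jw_{j-1}+(s_j-s)v_{j-1}$. By Young's inequality the Euclidean
norms satisfy
\begin{equation}\label{norms}
|v|\le CN\,,\qquad |w|\le ChN\,.
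\end{equation}
Define $G_l=\{N>h|\bar\xi|\}$. On $G_l^c$ the bounds
\eqref{trend}--\eqref{norms} give $|y_j-g_0|\le Ch|\bar\xi|$ for all $j$, while
$|g_0|\ge|\bar\xi|/2$. So the block is quiet on $G_l^c$, that is,
$\Gamma\subset G_l$.

From now on we work on $G_l$. The estimator \eqref{iv} is scale invariant, so we
divide all variables by $N$ and assume $N=1$. Consider the bilinear forms
\[
\sA(u,u')=\sum_{j=0}^{m-3q}(Wu)_j(Uu')_j\,,\qquad
\sB(u,u')=\sum_{j=0}^{m-3q}(Wu)_j\bigl((Uu')_{j+1}-s(Uu')_j\bigr)
\]
and put $\sA=\sA(y,y)$, $\sB=\sB(y,y)$. Then $S^*_l-s=\sB/\sA$ if $\sA\ne0$.

Call a matrix \emph{summable} if its absolute row and column sums are $O(1)$,
and \emph{flat} if in addition its entries are $O(1/q)$. The product of a
summable and a flat matrix, in either order, is flat. The rows of a flat matrix
have Euclidean norm $O(q^{-1/2})$. The matrices $T$, $U$, $W$ are summable, and
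the two averaging operators in \eqref{filters} are flat.

\smallskip
\emph{The trend.} Since $|\bar\xi|<1/h$, the bound \eqref{trend} shows that the
coordinates of $Uf$ and $Wf$ are $O(qh)$. Their Euclidean norms are therefore
$O(q\sqrt h)$. Expand both forms at $y=v+w+f$. The terms containing $w$ are
$O(h)$, and the term $(f,f)$ is $O(q^2h)$. The terms $(v,f)$ and $(f,v)$ have
the form $\sum_{i=0}^mb_ie_i$ with $\cG_l$-measurable coefficients $b_i=O(qh)$.
By Lemma \ref{le:perm}(i),
\begin{equation}\label{reduce}
\E_l\bigl(\sA-\sA(v,v)\bigr)^2+\E_l\bigl(\sB-\sB(v,v)\bigr)^2\le Cq^4h^2\,.
\end{equation}

\smallskip
\emph{The numerator.} Since $v_{j+1}-sv_j=e_{j+1}$,
\[
\sB(v,v)=\sum_{j=0}^{m-3q}(WTe)_j(Ue)_{j+1}\,.
\]
The factor $(Ue)_{j+1}$ involves only the $e_i$ with $j<i\le j+q+1$, and for
these $i$ we have $|(WT)_{ji}|\le(1-\e)^q$. So the coefficients of the squares
$e_i^2$ are at most $2(1-\e)^q$ in absolute value, and the squares contribute
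$O(h)$. Further, $\sB(v,v)$ differs from $\sum_jv_je_{j+1}$ by a quadratic form
in $e$ with a flat matrix. Hence its off-diagonal part
$\sum_{i<j}K_{ij}e_ie_j$ has a summable matrix $K$, and for each $i$
\[
\Bigl(\sum_{j>i}K_{ij}^2\Bigr)^{1/2}\le\Bigl(\sum_{t\ge0}s^{2t}\Bigr)^{1/2}+Cq^{-1/2}
=\gamma_l^{-1/2}+Cq^{-1/2}\,.
\]
Lemma \ref{le:perm}(ii) and \eqref{reduce} give the first two bounds in
\eqref{blockmom}.

\smallskip
\emph{The denominator.} The form $\sA(v,v)$ differs from
$\sum_{j=0}^{m-3q}v_j^2$ by a form in $e$ with a flat matrix. By Lemma
\ref{le:perm}(ii) its off-diagonal part has conditional second moment $O(h)$.
The coefficient of $e_i^2$ is
\[
a_i=\sum_{j=0}^{m-3q}(WT)_{ji}(UT)_{ji}=\sum_{j=i}^{m-3q}s^{2(j-i)}+O(1/q)\,.
\]
So $a_i=O(1)$ for all $i$, and $a_i=1/\gamma_l+O(1/q)$ for $i\le m-4q$. The
product $(WT)_{ji}(UT)_{ji}$ depends only on $t=j-i$. It vanishes for $t<-q$ and
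is $O((1-\e)^t)$ for $t\ge0$. Therefore $a_i=a_q+O((1-\e)^q)$ for
$q\le i\le m-4q$. Put
\[
\alpha=a_0e_0^2+a_q(1-e_0^2)=1/\gamma_l+O(1/q)\,.
\]
Then $|\sum_ia_ie_i^2-\alpha|\le Ch+C\sum_{i\in I}e_i^2$, where
$I\subset\{1,\dots,m\}$ is a nonrandom set of at most $5q$ indices. The last sum
is at most one and has conditional mean at most $5q/m$. So its conditional
second moment is $O(qh)$. With \eqref{reduce} this proves the last bound in
\eqref{blockmom}.
\end{proof}

Next we compare the cost function with the error
$\Er(\lambda)=\|\Phi_\lambda Y-S\|_d^2$. The proof uses only Proposition
\ref{pr:regr}, and no bound on fourth moments is needed.

\begin{proposition}\label{pr:cost}
There is a random variable $R$ with $\E\one_\Gamma R^2\le C(\nu+q^8)/n$ such
that, for all $\lambda\in\Lambda$ and $0<\delta<1$,
\[
\Bigl|J(\lambda)-\|\zeta\|_d^2-\Er(\lambda)-\delta\frac{|\lambda|^2}{n}\Bigr|
\le\delta\Bigl(\Er(\lambda)+\frac{|\lambda|^2}{n}\Bigr)+\frac{CR^2}{\delta}\,.
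\]
\end{proposition}

\begin{proof}
Put $b_\lambda=\Phi_\lambda S-S$ and
\[
Q(\lambda)=(\Phi_\lambda\eta,\eta)_d-a_\lambda\|\eta\|_d^2
=\frac2d\sum_{l'<l}(\Phi_\lambda)_{ll'}\eta_{l'}\eta_l\,.
\]
The $\eta_l$ are martingale differences with conditional variances at most $2h$,
and the squared entries of $\Phi_\lambda$ sum to $|\lambda|^2$. Hence
$\E Q^2(\lambda)\le C|\lambda|^2/n^2$. In the same way, each of the $4\nu+2$
variables
\[
\frac{(b_\lambda,\eta)_d}{\|b_\lambda\|_d}\,,\quad
\frac{(\Phi_\lambda b_\lambda,\eta)_d}{\|b_\lambda\|_d}\,,\quad
\frac{\sqrt n\,Q(\lambda)}{|\lambda|}\,,\quad
\frac{\sqrt n\,Q(\lambda^2)}{|\lambda|}\,,\quad
\frac{\sqrt n}{d^{3/2}}\sum_{l=2}^d\eta_{l-1}\eta_l\,,\quad
\frac{\eta_d}{\sqrt d}
\]
has second moment at most $C/n$. Here $\lambda\in\Lambda$ and
$\lambda^2=(\lambda^2(j))_j$. Let $R^2$ be the sum of their squares plus
$\|\varpi\|_d^2+1/n$. It has the required expectation.

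Fix $\lambda$ and put $D^2=\Er(\lambda)+|\lambda|^2/n$. Since
$\|b_\lambda+\Phi_\lambda\eta\|_d\le D+R$, we have
\[
\|b_\lambda\|_d^2+\|\Phi_\lambda\eta\|_d^2\le(D+R)^2+2\|b_\lambda\|_dR\,.
\]
Since $a_\lambda^2\le|\lambda|^2/d$, we also have
$a_\lambda^2\|\eta\|_d^2\le\|\Phi_\lambda\eta\|_d^2-Q(\lambda^2)
\le\|\Phi_\lambda\eta\|_d^2+DR$. Thus
\begin{equation}\label{three}
\|b_\lambda\|_d+\|\Phi_\lambda\eta\|_d+a_\lambda\|\eta\|_d\le C(D+R)\,.
\end{equation}
By \eqref{three}, the quantity
\[
(\Phi_\lambda Y-S,\zeta)_d-a_\lambda\|\eta\|_d^2
=(\Phi_\lambda Y-S,\varpi)_d+(b_\lambda,\eta)_d+(\Phi_\lambda\eta,\varpi)_d+Q(\lambda)
\]
is at most $C(D+R)R$ in absolute value.

The function $\sqrt{\sv}$ is a seminorm bounded by $\sqrt2\,\|\cdot\|_d$, and
$\sqrt{\sv(S)}\le L/d$. So $|\sv(Y)-\sv(\eta)|\le C(\|\eta\|_d+R)R$. Moreover,
\[
\sv(\eta)=\|\eta\|_d^2-\frac{\eta_d^2}{2d}-\frac1d\sum_{l=2}^d\eta_{l-1}\eta_l\,.
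\]
Using \eqref{three} and $a_\lambda\le\min(1,|\lambda|/\sqrt d)$, we get
$a_\lambda\bigl|\sv(Y)-\|\eta\|_d^2\bigr|\le C(D+R)R$. The left side of the
asserted inequality equals
$2\bigl|(\Phi_\lambda Y-S,\zeta)_d-a_\lambda\sv(Y)\bigr|$. It is therefore at
most $C(D+R)R\le\delta D^2+CR^2/\delta$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{pr:family}}

A distribution frozen at $0$ has $p(\{0\})\ge1-qh$, which gives (i). If
$q^2h<1$, a frozen distribution gives mass at most $qh$ to one of the two
half-lines, which gives (iii). For (ii), let $y_0\ne0$ and let $p$ be frozen at
$\mu\ne0$. Put $I=\{|\xi_1-\mu|\le q^2h|\mu|\}$. For large $n$,
\[
|\mu|/2\le|\E\,\xi_1\one_I|=|\E\,\xi_1\one_{I^c}|\le\sqrt{qh}\,.
\]
So $|y_0/\mu|>q^2$ as soon as $2q^2\sqrt{qh}<|y_0|$. \qed

\subsection{Proof of Proposition \ref{pr:regr}}

We use the notation of Proposition \ref{pr:block} and write $s=S(z_l)$. Let
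\[
F_1=\{|\sA-\alpha|\le1/q\}\,,\qquad F_2=F_1\cap\{|\sB|\le q^{-2}/4\}\,.
\]
On $G_l$ Chebyshev's inequality gives $\P_l(F_1^c)\le Cq^3h$ and
$\P_l(F_2^c)\le Cq^4h$. On $G_l\cap F_1$ we have
$\sA\ge(1-C/q)/\gamma_l\ge1/2$. Hence $|S_l^*-s|\le q^{-2}/2$ on $G_l\cap F_2$.
So the event
\[
B_l=G_l\cap\{|S_l^*-S(z_l)|>q^{-2}/2\}\in\cG_{l+1}
\]
satisfies $\P_l(B_l)\le Cq^4h$.

For $l\ge4$ put $H_l=G_l\cap\{|\wt S_l-s|\le q^{-2}\}\in\cG_l$. On
$\Gamma\setminus H_l$ at least two of the events $B_{l-1},B_{l-2},B_{l-3}$
occur. Therefore
\begin{equation}\label{pilot}
\P(\Gamma\setminus H_l)\le Cq^8/n\,.
\end{equation}
On $H_l$ we have $|Y_l-s|\le\min(3q^{-2},|S_l^*-s|)$, and $Y_l=S_l^*$ if $F_2$
occurs. Thus, on $H_l$,
\[
\E_l(Y_l-s)^2\le(1+C/q)\gamma_l^2\,\E_l\sB^2+9q^{-4}\P_l(F_1^c)
\le(1+Cq^{-1/2})\gamma_lh\,,
\]
where we used $\gamma_l\ge\e$. Also, on $H_l$,
\[
|Y_l-s-\sB/\alpha|\le4|\sB|\,|\sA-\alpha|+(3q^{-2}+2|\sB|)\one_{F_2^c}\,.
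\]
By \eqref{blockmom} and the Cauchy--Schwarz inequality this implies
$|\E_lY_l-s|\le Cq^2h$ on $H_l$.

Define $\eta_l=\one_{H_l}(Y_l-\E_lY_l)$ for $l\ge4$, $\eta_l=0$ for $l\le3$, and
$\varpi_l=Y_l-S(z_l)-\eta_l$. The first two relations in \eqref{regrprop}
follow. For $l\ge4$ we have $|\varpi_l|\le Cq^2h$ on $H_l$ and $|\varpi_l|\le2$
otherwise, so \eqref{pilot} gives $\E\one_\Gamma\varpi_l^2\le Cq^8/n$. For
$l\le3$,
\[
\E\one_\Gamma\varpi_l^2\le4\,\E\one_{G_l}\bigl(\sB^2+\one_{F_1^c}\bigr)\le Cq^3h\,,
\]
and these three terms enter with the weight $1/d\le Ch$. \qed

\subsection{Proof of Proposition \ref{pr:aux}}

If the $l$th block is quiet, then
\begin{equation}\label{quietnoise}
\xi_k=y_k-s_ky_{k-1}=(1-S(z_l))\,y_{k_{l-1}}+O(qh|y_{k_{l-1}}|)\,,\qquad
k_{l-1}<k\le k_l\,.
\end{equation}
So all these $\xi_k$ are within $q^2h|\xi_{k_{l-1}+1}|$ of $\xi_{k_{l-1}+1}$.
Suppose that $p$ is not frozen at any point. Conditioning on $\xi_{k_{l-1}+1}$,
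we see that the block is quiet with probability at most
$(1-qh)^{k_l-k_{l-1}-1}\le e^{-q/2}$. Then $\P(\Gamma^c)\le1/n$, and the result
follows because $\|\check S-S\|\le2$.

It remains to consider $p$ frozen at some $\mu\ne0$ with
$y_0/\mu\notin[q^{-2},q^2]$. Divide the observations, the noise, $M$ and the
estimators of $\mu$ by $\mu$. Steps 1--3 are homogeneous, so we may assume
$\mu=1$. The possible positive values of $M$ then form a nonrandom geometric
sequence with ratio $2$. We extend $(\xi_k)$ to an infinite i.i.d. sequence and
put
\[
\bar p(t)=\P(|\xi_1-1|>t)\,,\qquad t_0=q^2h\,,\qquad t_1=q\sqrt h\,,\qquad
g_k=\frac1{1-s_k}\in\Bigl[\frac12,\frac1\e\Bigr]\,.
\]
Call $\xi_k$ an \emph{outlier} if $|\xi_k-1|>t_0$. By \eqref{frozen},
$\bar p(t_0)\le qh$. From $y_k-g_k=s_k(y_{k-1}-g_k)+\xi_k-1$ we obtain, for
$j<k$,
\begin{equation}\label{relax}
|y_k-g_k|\le(1-\e)^{k-j}|y_j-g_j|+C\max_{j<i\le k}|\xi_i-1|+C/n\,.
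\end{equation}

\smallskip
\emph{A good event.} The successive jumps and the successive calm times are
stopping times. So the variables $\xi_{k+1}$ which follow the successive jumps
$k$ are i.i.d. with distribution $p$, if we complete this finite sequence by
independent copies. The same holds for the calm times. Let $\Omega_0$ be the
event on which
\begin{enumerate}
\item[(a)] among $\xi_1,\dots,\xi_n$ there are at most $2q\sqrt n$ outliers, and
no four consecutive ones;
\item[(b)] at most one of the first three jumps is followed by an outlier;
\item[(c)] if $\bar p(t_1)>0$, then at least three of the first
$\lceil q/\bar p(t_1)\rceil$ variables following the calm times differ from $1$
by more than $t_1$.
\end{enumerate}
By the union bound and Chernoff's inequality,
\[
\P(\Omega_0^c)\le e^{-q\sqrt n/3}+n(qh)^4+3(qh)^2+e^{-q/8}\le Cq^4/n\,.
\]
It is thus enough to bound the loss on $\Omega_0\cap\Gamma^c$. All pathwise
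statements below refer to this event.

The first quiet block contains a variable which is not an outlier. So
\eqref{quietnoise} gives $1/3\le y^*\le2/\e$. Hence $M$ belongs to a nonrandom
set $\cM\subset[1/6,2/\e]$ with at most $C$ elements. If $k$ is calm, then
$\xi_i=(1-s_k)y_k+O(q^3h|y_k|)$ for $k-3\le i\le k$, and one of these four
variables is not an outlier. Therefore
\begin{equation}\label{calm}
|y_k-g_k|\le Cq^3h\qquad\mbox{for every calm } k\,.
\end{equation}

\smallskip
\emph{The error of $\wt\mu$.} Let $Z$ be the largest of the following numbers:
\begin{itemize}
\item $|\xi_i-1|$ for $i\le5$;
\item $|\xi_{\tau(M')+i}-1|$ for $1\le i\le q$ and all $M'\in\cM$ with
$\tau(M')\le n$;
\item the medians of five consecutive terms of the sequence
$(|\xi_i-1|)_{i\le n}$.
\end{itemize}
Each $\tau(M')$ is a stopping time. Hence, for $t\ge t_0$,
\begin{equation}\label{Ztail}
\P(Z>t)\le Cq\,\bar p(t)+10n\,\bar p(t)^3\le Cq^2\,\bar p(t)\,.
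\end{equation}
Since $[M/q,Mq]\subset[q^{-2},q^2]$, we have $\tau\ge1$. This is the only place
where the condition on $y_0$ is used. Since $|y_\tau|\le Cq$, the bound
\eqref{relax} gives $|\bar y-g_k|\le C(Z+h)$ for $|k-\tau|\le5$.

Suppose that $Z\le c$, where $c=c(\e,L)>0$ is small. Then
$1/3\le\bar y\le2/\e$. For $j<\tau$ we have $y_j\notin[M/q,Mq]$, so
$|y_j-\bar y|\ge1/4$. Thus, for $\max(\tau-5,0)\le j<\tau$,
\[
|\rho_j-s_{j+1}|
=\frac{|\xi_{j+1}-1-(1-s_{j+1})(\bar y-g_{j+1})|}{|y_j-\bar y|}
\le C\bigl(|\xi_{j+1}-1|+Z+h\bigr)\,.
\]
At least three of the five indices $j$ used in Step 1 satisfy
$|\xi_{j+1}-1|\le Z$; if $\tau<5$, all five do. Therefore
\begin{equation}\label{anchor}
|\wt\mu-1|\le C(Z+h)\qquad\mbox{if } Z\le c\,.
\end{equation}

\smallskip
\emph{The error of $\wh\mu$.} Let $k$ be a jump which is not followed by an
outlier. By \eqref{calm},
\[
\frac{y_{k+1}-y_{k-1}}{y_k-y_{k-1}}-s_{k+1}
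=\frac{\xi_{k+1}-(1-s_{k+1})y_{k-1}}{y_k-y_{k-1}}=O(q^3\sqrt h)\,,
\]
so the quantity \eqref{jumpest} equals $1+O(q^3\sqrt h)$. By (b), we have
$|\check\mu-1|\le Cq^3\sqrt h$ whenever $\check\mu$ is defined. Consequently
Step 2 selects $\check\mu$ only if it is closer to $1$ than $\wt\mu$ is. The
projection in Step 2 does not increase the error, since $6M\ge1$. Put
$\Delta=|\wh\mu-1|$. With \eqref{anchor} we obtain
\begin{equation}\label{Delta}
\Delta\le C\min(1,Z+h)\,,\qquad\mbox{and}\qquad
\Delta\le Cq^4\sqrt h\quad\mbox{if there are three jumps.}
\end{equation}

Let $V$ be the number of calm times $k\le n-2$. If such a time is followed by a
variable with $|\xi_{k+1}-1|>t_1$, then \eqref{calm} gives
\[
|y_{k+1}-y_k|=|\xi_{k+1}-(1-s_{k+1})y_k|\ge t_1-Cq^3h\ge\sqrt h\,|y_k|\,,
\]
so $k+1$ is a jump. By (c),
\begin{equation}\label{Vbound}
V\le q/\bar p(t_1)\qquad\mbox{if } \bar p(t_1)>0
\mbox{ and there are fewer than three jumps.}
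\end{equation}

\smallskip
\emph{The loss.} Suppose that $\xi_k$ and $\xi_{k+1}$ are not outliers. Then
$\max(|y_{k-1}|,|y_k|)\ge|\xi_k|/2\ge1/3$ and
\[
|X_k-s_k|\le\frac Ln+\frac{t_0+\Delta}{\max(|y_{k-1}|,|y_k|)}\,.
\]
Let $k\le n-5$ be such that at most one of $\xi_k,\dots,\xi_{k+5}$ is an
outlier. Then this bound applies to two of the three terms in the median
defining $\check S$. So on $(x_{k-1},x_k]$ we have
$|\check S-S|\le C(t_0+\Delta)$. We even have $|\check S-S|\le Ct_0$ there,
unless
\begin{equation}\label{low}
\min(|y_k|,|y_{k+2}|,|y_{k+4}|)\le n\,.
\end{equation}
The expected number of all other $k\le n$ is at most $5+15n(qh)^2\le Cq^2$.
Denoting by $V'$ the number of $k\le n-5$ which satisfy \eqref{low}, we get
\begin{equation}\label{lossaux}
\E\one_{\Gamma^c}\|\check S-S\|^2\le\frac{Cq^4}{n}
+C\,\E\,\one_{\Omega_0\cap\Gamma^c}\,\frac{\Delta^2V'}{n}\,.
\end{equation}
If $k\le n-q-2$ satisfies \eqref{low} and there is no outlier among
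$\xi_{k+1},\dots,\xi_{k+q}$, then \eqref{relax} gives $|y_i-g_i|\le Ct_0$ for
$k+q-4\le i\le k+q$. So $k+q$ is calm. By (a), it follows that
$V'\le V+Cq^2\sqrt n$.

We now use \eqref{Delta} and \eqref{Vbound}. If $Z\le t_0$, then
$\Delta^2\le Cq^4/n$. If $Z\le t_1$, or if there are three jumps, then
$\Delta^2\le Cq^8h$. In the remaining case $\Delta\le C$ and
$V'/n\le q/(n\bar p(t_1))+Cq^2h$. This case has probability zero if
$\bar p(t_1)=0$. Hence, almost surely,
\[
\frac{\Delta^2V'}{n}\le\frac{Cq^4}{n}+Cq^8h\,\one_{\{Z>t_0\}}
+\frac{Cq}{n\,\bar p(t_1)}\,\one_{\{Z>t_1\}}\,.
\]
By \eqref{Ztail} and $\bar p(t_0)\le qh$, the expectation of the right side is
at most $Cq^{11}/n$. In view of \eqref{lossaux} the proof is complete. \qed

\subsection{Proof of Theorem \ref{th:oracle}}

Fix $p\in\cQ_n(y_0)$ and $\lambda\in\Lambda$. Proposition \ref{pr:cost} and the
inequality $J(\wh\lambda)\le J(\lambda)$ give
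\[
(1-\delta)\Er(\wh\lambda)\le(1+\delta)\Er(\lambda)
+2\delta\frac{|\lambda|^2}{n}+\frac{CR^2}{\delta}\,.
\]
Here $|\lambda|^2/n\le\cR_n^0(\lambda,S)/\e$, because $\gamma(S)\ge\e$. Next,
\[
\Er(\lambda)\le(1+\delta)\|b_\lambda+\Phi_\lambda\eta\|_d^2+2\|\varpi\|_d^2/\delta\,.
\]
We have $d^{-1}\sum_l\gamma_l=\gamma(S)+O(h)$ and $h/d=(1+O(h))/n$. So, by
\eqref{regrprop},
\[
\E\|b_\lambda+\Phi_\lambda\eta\|_d^2
=\|b_\lambda\|_d^2+\frac{|\lambda|^2}{d}\,\E\|\eta\|_d^2
\le(1+Cq^{-1/2})\,\cR_n^0(\lambda,S)\,.
\]
On $\Gamma$ we also have $\|\wh S_*-S\|\le\Er(\wh\lambda)^{1/2}+L/d$. Since
$q^{-1/2}\le2\delta$, these bounds yield
\[
\E\one_\Gamma\|\wh S_*-S\|^2\le(1+C\delta)\,\cR_n^0(\lambda,S)
+C\,\frac{\nu+q^8}{\delta n}\,.
\]
It remains to add the bound of Proposition \ref{pr:aux} and to note that
$q^{11}\le\ln^{22}n$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

For the weights \eqref{weights} the remainder in Theorem \ref{th:oracle} is
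$O(n^{-1}\ln^{23}n)$, which is negligible. What is left is Pinsker's
computation. Let $S\in\mathcal W_{\beta,r}$. Since
$\theta_{j,d}-\theta_j=\sum_{i\ne0}\theta_{j+id}$ and
$\sum_jj^2|\theta_j|^2\le r$, the Cauchy--Schwarz inequality gives
$\sum_{|j|<d/2}|\theta_{j,d}-\theta_j|^2\le Cr/d^2$. So for the weights with the
parameters $(\beta,\omega)$,
\[
\cR_n^0(\lambda,S)\le r\Bigl((2\pi\omega)^{-\beta}+\frac Cd\Bigr)^2
+\frac{\gamma(S)}{n}\Bigl(1+\frac{4\beta^2\omega}{(\beta+1)(2\beta+1)}\Bigr)\,.
\]
Define $\omega_*=\omega_*(r,\gamma)$ by
\begin{equation}\label{omega}
(2\pi\omega_*)^{2\beta+1}=\frac{\pi(\beta+1)(2\beta+1)\,rn}{\beta\gamma}\,.
\end{equation}
The grid \eqref{weights} contains a value
$\omega=(1+o(1))\,\omega_*(r,\gamma(S))$, uniformly over
$\gamma(S)\in[\e,1]$. For this value the right side above equals
$(1+o(1))\,\ell_\beta(r)/\upsilon_n(S)$. \qed

\subsection{Proof of Theorem \ref{th:imposs}}

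The risk of the zero estimator is at most $(1-\e)^2$. For the lower bound we may
assume, by scaling, that $y_0=1$. We construct two priors under which the path
has almost the same distribution. The number $n$ is fixed throughout.

Let $0<t<1-\e$. Let $(u_1,\dots,u_n)$ be a random vector with a continuous
density supported in $[1-\kappa,1+\kappa]^n$, where $\kappa>0$ is small, and put
$u_0=1$. Choose smooth $1$-periodic functions $\psi_k$ with
$\psi_k(x_j)=\one_{\{j=k\}}$ for $1\le j,k\le n$. For each of the two signs put
\[
\mu_\pm=1\mp t\,,\qquad s_k^\pm=\frac{u_k-\mu_\pm}{u_{k-1}}\,,\qquad
S_\pm=\pm t+\sum_{k=1}^n(s_k^\pm\mp t)\,\psi_k\,.
\]
As $\kappa\to0$, the function $S_\pm$ tends to the constant $\pm t$ with all its
derivatives, uniformly in $u$. So, given $0<t'<t$, we can fix $\kappa$ such that
always $S_\pm\in\mathcal W_{\beta,r}$ and $\|S_\pm\mp t\|\le t-t'$. Let the
noise be independent of $u$, with the distribution $\cN(\mu_\pm,\sigma^2)$.

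For $\xi\in\bbr^n$ the map $\Psi_\xi(y)=\bigl((y_k-\xi_k)/y_{k-1}\bigr)_{k\le n}$
sends a path to its coefficients. It is a diffeomorphism from
$\{y_1\cdots y_{n-1}\ne0\}$ onto an open set of full measure, with the Jacobian
$\prod_k|y_{k-1}|^{-1}$. In particular, the vector
$s^\pm=\Psi_{(\mu_\pm,\dots,\mu_\pm)}(u)$ has a continuous density
$\varrho_\pm$. Given the noise $\xi$, the path generated by $S_\pm$ has the
density
\[
\varrho_\pm(\Psi_\xi(y))\prod_{k=1}^n|y_{k-1}|^{-1}\,.
\]
As $\xi\to(\mu_\pm,\dots,\mu_\pm)$, this converges almost everywhere to the
density of $u$. By Scheff\'e's lemma and dominated convergence, for both signs
the distribution of the path converges in total variation to that of $u$ as
$\sigma\to0$.

We can therefore couple the two Bayesian experiments so that their paths
coincide with probability $1-o(1)$. When they coincide, any estimator satisfies
\[
\|\wh S_n-S_+\|^2+\|\wh S_n-S_-\|^2\ge\tfrac12\|S_+-S_-\|^2\ge2t'^2\,.
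\]
Letting $\sigma\to0$, we see that the maximal risk is at least $t'^2$. It
remains to let $t$ and $t'$ tend to $1-\e$. \qed

\appendix
\section{Appendix}\label{sec:app}

\subsection{Moments under a random permutation}

The next lemma is a version of the computations in \cite{Moran,DuRo}, with
general weights and with one coordinate which is not permuted.

\begin{lemma}\label{le:perm}
Let $m\ge4$, let $e_0$ be a constant, and let $(e_1,\dots,e_m)$ be a uniformly
random arrangement of $m$ fixed numbers with sum zero. Assume that
$\sum_{i=0}^me_i^2=1$.
\begin{enumerate}
\item[(i)] For any numbers $b_i$ we have
$\E\bigl(\sum_{i=0}^mb_ie_i\bigr)^2\le2\max_ib_i^2$.
\item[(ii)] Let $Q=\sum_{0\le i<j\le m}K_{ij}e_ie_j$, where the absolute row and
column sums of $K$ are at most $K_*$, and $\sum_{j>i}K_{ij}^2\le\kappa$ for all
$i$. Then, with an absolute constant $C$,
\[
|\E Q|\le\frac{CK_*}{m}\,,\qquad \E Q^2\le\frac{\kappa}{m}+\frac{CK_*^2}{m^2}\,.
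\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma^2=1-e_0^2$. For distinct $i,j\ge1$,
\[
\E e_i=0\,,\quad \E e_i^2=\frac{\sigma^2}{m}\,,\quad
\E e_ie_j=-\frac{\sigma^2}{m(m-1)}\,,\quad
\E e_i^2e_j^2\le\frac{\sigma^4}{m(m-1)}\,.
\]
So the expectation in (i) is at most
$b_0^2e_0^2+\sigma^2(m-1)^{-1}\sum_{i\ge1}b_i^2$, which proves (i). The bound
for $\E Q$ follows as well. In the expansion of $\E Q^2$ the squares of the
terms contribute at most
\[
\kappa\,\frac{e_0^2\sigma^2}{m}+(m-1)\kappa\,\frac{\sigma^4}{m(m-1)}
=\frac{\kappa\sigma^2}{m}\le\frac\kappa m\,.
\]
Now take a monomial of degree at most four which involves exactly $t$ distinct
indices from $\{1,\dots,m\}$. Its sum over all choices of these distinct indices
is, by inclusion and exclusion, a fixed polynomial in $e_0$ and the power sums
$\sum_{i\ge1}e_i^a$, $1\le a\le4$. The first power sum is zero and the others
are bounded by one. So the expectation of the monomial is $O(m^{-t})$.

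The product of two different terms of $Q$ involves $t\in\{2,3,4\}$ nonzero
indices. If $t=2$, the two pairs of indices meet and one of them contains $0$;
the total absolute weight of these products is $O(K_*^2)$. If $t=3$, either the
pairs meet and neither contains $0$, or they are disjoint and one contains $0$;
the total weight is $O(K_*^2m)$. If $t=4$, the total weight is $O(K_*^2m^2)$.
In each case the contribution is $O(K_*^2m^{-2})$.
\end{proof}

\subsection{Lower bound for the Gaussian noise}

The following bound is the one behind Theorem 4.1 of \cite{ABP2}. We include the
standard argument for completeness.

\begin{lemma}\label{le:lower}
For $\beta\ge2$, $r>0$ and fixed $y_0$,
\[
\liminf_{n\to\infty}\ \inf_{\wh S_n}\ \sup_{S\in\mathcal W_{\beta,r}}
\upsilon_n(S)\,\cR_{p_0}(\wh S_n,S)\ge\ell_\beta(r)\,.
\]
\end{lemma}

\begin{proof}
Here the constants may depend on all fixed parameters. We may assume that
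$|\wh S_n|_*\le1$. Fix $0<\kappa<1$ and let $\omega=\omega_*((1-\kappa)r,1)$ be
given by \eqref{omega}. For $j\ge1$ put $\varphi_j(x)=\sqrt2\cos2\pi jx$ and
$\varphi_{-j}(x)=\sqrt2\sin2\pi jx$. Take the prior
\[
S=\sum_{0<|j|<\omega}\sqrt{v_j}\,\chi_j\,\varphi_j\,,\qquad
v_j=\frac{|\omega/j|^\beta-1}{n}\,,
\]
where the $\chi_j$ are i.i.d., with a smooth compactly supported density,
$\E\chi_j^2\le1$ and Fisher information at most $1+\kappa$. Then
\[
|S|_*+|\dot S|_*\le C\sum_j|j|\sqrt{v_j}=O(\omega^{(1-\beta)/2})\to0\,.
\]
The sum $\sum_j|2\pi j|^{2\beta}v_j\chi_j^2$ has mean at most
$(1-\kappa+o(1))r$, and its terms are $O(1/\omega)$. By Hoeffding's inequality,
$S\in\mathcal W_{\beta,r}$ outside an event of probability at most
$e^{-c\omega}$ for some $c>0$.

The Fisher information for the coefficient of $\varphi_j$ is
$\sum_k\varphi_j^2(x_k)\E y_{k-1}^2\le(1+o(1))n$, uniformly in $j$ and on the
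support of the prior. By the van Trees inequality \cite{GL}, the Bayes risk for
one coefficient is at least the inverse of the sum of the mean Fisher
information and the information of the prior. So for large $n$ the total Bayes
risk is at least
\[
\frac1{1+\kappa}\sum_{0<|j|<\omega}\frac1{n+1/v_j}
=\frac{1+o(1)}{1+\kappa}\cdot\frac{2\beta\omega}{(\beta+1)n}
=\frac{1+o(1)}{1+\kappa}\,\ell_\beta\bigl((1-\kappa)r\bigr)\,
n^{-\frac{2\beta}{2\beta+1}}\,.
\]
Since $\gamma(S)\le1$, the lemma follows on letting $\kappa\to0$.
\end{proof}

\end{document}
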